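# On the uniqueness and stability of continuous sparse codes, without linearity or a bound on dictionary size

Claude

*Autonomous unpublished manuscript*

**Stability theorems for sparse coding typically assume linear mixing and restrict the size or conditioning of the learned dictionary. We show that continuity of the encoder can replace these assumptions. Let $m$ bounded sources, at most $k$ active at a time, be mixed by any continuous injective map. Suppose a continuous $k$-sparse code reconstructs, with small uniform error, all signals on a suitable family of supports ($m+k$ supports suffice). Then every source has a signed unit of its own, whatever the decoder and however many units there are. The error bound, in source coordinates, is sharp. On richer support families, we also recover the signs of unsaturated signals when the number of units is correct, and we bound the effect of overestimating $k$.**

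Sparse coding, dictionary learning, nonlinear source separation, sparse autoencoders, inverse problems

Sparse coding extracts recognizable features from natural images (1) and from the activity of artificial neural networks (2). The usual explanation is a uniqueness theorem: if signals are sparse linear combinations of $m$ waveforms, then any equally sparse description by $m$ waveforms must use the same ones (3–5). Garfinkle and Hillar (6) proved that this conclusion is stable under noise, with no conditioning assumption on the learned dictionary. They also allowed its size $\bar m$ to exceed $m$. When each waveform occurs in $r$ supports, their theorem recovers $m-(r-1)(\bar m-m)$ waveforms, so for $k\ge2$ it is silent once $\bar m\ge 2m$. More recent guarantees retain linearity and assume restricted isometry bounds on the learned dictionary (7, 8).

The systems in which these features appear need not be linear, well conditioned, or of the right size. Nonlinearity is a serious obstacle, since even independent sources cannot in general be identified from nonlinear mixtures (9). Positive results impose sparsity on the mixing itself (10), or assume exact reconstruction with piecewise linear mixing and Gaussian amplitudes (11).

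Here we show that the uniqueness of sparse features has a topological cause. The set of sparse vectors branches along its coordinate subspaces. A continuous map into another such set must respect the branching, even if the map is only approximately injective. The constants in our main theorem therefore involve neither the decoder nor the number of units.

To state the problem, fix $1\le k<m$ and a hypergraph $E\subseteq\binom{[m]}{k}$, where $[m]=\{1,\dots,m\}$. The possible *sources* form the set

$$X=\{x\in[-1,1]^m:\ \operatorname{supp}x\subseteq S\text{ for some }S\in E\}.$$

A source $x$ produces the signal $A(x)$, where $A:X\to\mathbb R^n$ is continuous and injective. The classical example is a matrix satisfying the spark condition.

**Problem 1** (Continuous sparse coding). *Find an integer $\bar m$, a continuous map $h:X\to\mathbb R^{\bar m}$ with $k$-sparse values, and any map $B:\mathbb R^{\bar m}\to\mathbb R^n$ such that*

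$$\|A(x)-B(h(x))\|_2\le\varepsilon\quad\text{for all }x\in X.\tag{1}$$

We call $h(x)$ the *code* of $x$, its coordinates *units*, and $B$ the *decoder*. In applications $h=\varphi\circ A$ for a continuous encoder $\varphi$. For instance, $\varphi$ may be any ReLU network followed by soft thresholding at the $(k+1)$st largest magnitude. The topological arguments use Eq. (1) only through the following notion.

**Definition 1.** *A map $h$ has **resolution** $\delta$ if $h(x)=h(x')$ implies $\|x-x'\|_\infty\le\delta$.*

By the triangle inequality, every solution of Prob. 1 has resolution

$$\delta(\varepsilon)=\max\{\|x-x'\|_\infty:\ \|A(x)-A(x')\|_2\le2\varepsilon\}.\tag{2}$$

Since $X$ is compact and $A$ is injective, $\delta(\varepsilon)\to0$ as $\varepsilon\to0$.

> **Significance Statement.** Very different learning methods often find the same sparse features. We prove that this agreement is forced under assumptions that do not mention architecture. The code must vary continuously, be as sparse as the sources, and reconstruct a sufficiently varied family of signals uniformly well. The mixing and the decoder may be nonlinear, and the code may have arbitrarily many units.

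Sec. 1 states the results, and Sec. 2 proves the two main theorems. Sec. 3 discusses their scope. The remaining proofs are in Sec. 4.

## 1. Results

We begin with the condition on supports.

**Definition 2.** *A set $S\in E$ is **exchangeable** if for every $a\in S$ there is $b\notin S$ with $(S\setminus\{a\})\cup\{b\}\in E$. The hypergraph $E$ has the **exchange property** if its exchangeable sets cover $[m]$.*

For an example, cover $[m]$ by $\lceil m/(k+1)\rceil$ blocks of size $k+1$ and take all $k$-subsets of each block. This uses at most $m+k$ supports.

Let $\Delta_m=\{\pm e_1,\dots,\pm e_m\}$ be the set of signed basis vectors, which we call *directions*. Write $[0,y]$ for the segment from $0$ to $y$, and put $\partial X=\{x\in X:\|x\|_\infty=1\}$. Our main result is the following.

**Theorem 1.** *Let $E$ have the exchange property. Let $h:X\to\mathbb R^{\bar m}$ be continuous, with $k$-sparse values and resolution $\delta<1$. Then $\bar m\ge m$, and there are an injection $\pi:\Delta_m\to\Delta_{\bar m}$ and numbers $r_u>0$ such that, for each $u\in\Delta_m$, the segment $I_u=[0,r_u\pi(u)]$ satisfies:*

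1. *Every point of $I_u$ is a code, and $r_u\pi(u)$ is the code of a source with $\langle x,u\rangle=1$.*
2. *Every source with code in $I_u$ is within $\ell_\infty$ distance $\delta$ of $[0,u]$.*
3. *Every point of $[0,u]$ is within $\ell_\infty$ distance $\delta$ of a source with code in $I_u$.*

In other words, turning up the single signed unit $\pi(u)$ sweeps out the source direction $u$ over its whole range of amplitudes, with error at most $\delta$.

Both constants are optimal. The map $h(x)_a=x_a-\min\{\max\{x_a,0\},\delta\}$ has resolution $\delta$ and sends each $\delta e_a$ to $0$, so the distance in item 2 is attained. At $\delta=1$ its codes use only $m$ directions, and no injection $\pi$ exists.

By Eq. (2) and uniform continuity of $A$, each learned feature curve $B(I_u)$ approaches the true curve $A([0,u])$ as $\varepsilon\to0$, uniformly over all solutions of Prob. 1. The rate is linear when, for some $L,U>0$,

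$$L\|x-x'\|_\infty\le\|A(x)-A(x')\|_2\le U\|x-x'\|_\infty\quad\text{for all }x,x'\in X.\tag{3}$$

Every matrix satisfying the spark condition obeys such bounds.

**Corollary 1.** *Let $E$ have the exchange property, let $A$ satisfy Eq. (3), and put $C=1+2U/L$. For every solution of Prob. 1 with $\varepsilon<L/2$, the curves $B(I_u)$ and $A([0,u])$ are within Hausdorff distance $C\varepsilon$ for all $u\in\Delta_m$. If $A$ and $B$ are matrices, there are distinct indices $\sigma(1),\dots,\sigma(m)$ and nonzero scalars $d_j$ such that their columns satisfy*

$$\|A_j-d_jB_{\sigma(j)}\|_2\le C\varepsilon\quad\text{for all }j\in[m].\tag{4}$$

Eq. (4) is the dictionary recovery guarantee of (6), now for all columns and every $\bar m$. Continuity cannot be dropped. For $k\ge2$, the $m(m-1)$ vectors $A_i\pm A_j$ with $i<j$ represent every signal exactly with $k$ terms. Under the spark condition, none of them is proportional to a column of $A$.

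The exchange property implies the singleton intersection property (SIP) of (6), which asks that the supports containing $i$ intersect in $\{i\}$. The SIP alone is not enough here. It holds for the rows and columns of a square grid, to which the next result applies.

**Proposition 1.** *Suppose $k\ge3$ and any two members of $E$ share at most one index. For every $\delta>0$, there is a continuous map on $X$ with resolution $\delta$ whose values all have $k-1$ or $k$ nonzero entries.*

We turn next to the recovery of codes. Nonlinear reparametrization makes amplitudes ambiguous (see also 11), so we ask for supports and signs. Call a source $x$ *unsaturated* if $t\,h(x)\notin h(\partial X)$ for all $0\le t<1$. This holds if $h(x)$ is shorter, in some norm, than every code in $h(\partial X)$. If $h$ is positively homogeneous with resolution $\delta<1$, it holds whenever $\|x\|_\infty\le1-\delta$.

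**Theorem 2.** *In the setting of Thm. 1, suppose $k\ge2$, $E=\binom{[m]}k$, and $\bar m=m$. Then $\pi$ is a signed permutation, and for every unsaturated $x$ and every $u\in\Delta_m$,*

$$\langle x,u\rangle>\delta\quad\Longrightarrow\quad\langle h(x),\pi(u)\rangle>0.\tag{5}$$

*In particular, if such an $x$ has $k$ entries of magnitude greater than $\delta$, then $h(x)$ has exactly the support and signs of $x$, relabeled by $\pi$.*

One extra unit is enough to break this conclusion. Take $h(x)=(x-\mu(e_1+\dots+e_k),\,\mu)$, where $\mu=\min_{a\le k}\max\{x_a,0\}$. This map is injective, homogeneous, and $k$-sparse, yet it gives $e_1+\dots+e_k$ a 1-sparse code.

The restriction to unsaturated sources also cannot be dropped. For $k=2$, alter the identity map on the square $0\le x_1,x_2\le1$ to $(p,\ x_2-2\max\{p-1,0\})$, where $p=x_1(1+3x_2)$. The result is continuous and injective, and it sends $(0.8,0.5)$ to $(2,-1.5)$.

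In practice $k$ is unknown. The next theorem shows that each surplus active unit costs at most two units of sparsity. Resolution in $\ell_p$ means Def. 1 with the $\ell_p$ norm, $1\le p\le\infty$.

**Theorem 3.** *Let $J\subseteq[m]$ have size $j\le k$. Suppose there are $k-j$ disjoint pairs of indices outside $J$ such that $E$ contains every set formed from $J$ and one index of each pair. Let $h:X\to\mathbb R^{\bar m}$ be continuous, with $(k+s)$-sparse values, $s\ge0$, and resolution $\delta$ in $\ell_p$. Then for every $x_0$ supported on $J$ with $\|x_0\|_\infty<1-\delta$, there is $x\in X$ with*

$$\|x-x_0\|_p\le\delta\quad\text{and}\quad\|h(x)\|_0\le j+2s.\tag{6}$$

**Corollary 2.** *Let $E=\binom{[m]}k$ with $m\ge2k-1$. Let $A$ be a matrix with $\alpha\|v\|_2\le\|Av\|_2\le\beta\|v\|_2$ for all $2k$-sparse $v$. Suppose Eq. (1) holds with $\varepsilon<\alpha/4$, for a matrix $B$ of any width and a continuous $h$ with $(k+s)$-sparse values. Then every column of $A$ is within $2(1+2\beta/\alpha)\varepsilon$ of the span of at most $2s+1$ columns of $B$.*

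At $s=0$, this recovers each column with a constant that depends only on $\beta/\alpha$.

The factor two in Eq. (6) is optimal, even for linear maps. Take $m=2k-1$, $J=\{1\}$, the pairs $\{2,3\},\dots,\{2k-2,2k-1\}$, and only the supports that Thm. 3 requires. For $s<k$, the injective map $h(x)=x+x_1(e_2+\dots+e_{2s+1})$ has $(k+s)$-sparse values on $X$, and $\|h(e_1/2)\|_0=2s+1$.

Finally, a Lipschitz bound reduces Eq. (1) to finitely many noisy measurements.

**Corollary 3.** *Let $E$ and $A$ be as in Cor. 1, and fix $\eta>0$. There are $N\le|E|\lceil U/\eta\rceil^k$ sources $x_i$ with the following property. Suppose $\|z_i-A(x_i)\|_2\le\eta$ and $\|z_i-B(\varphi(z_i))\|_2\le\eta$ for all $i$, where $\varphi:\mathbb R^n\to\mathbb R^{\bar m}$ is continuous with $k$-sparse values and $B\circ\varphi$ is $\Lambda$-Lipschitz. If $\varepsilon=(3+2\Lambda)\eta<L/2$, then the conclusions of Cor. 1 hold for $h=\varphi\circ A$.*

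The sample size is exponential in $k$, but it does not depend on $\bar m$.

## 2. Proofs of Theorems 1 and 2

We first show how Thm. 1 gives dictionary recovery.

*Proof of Cor. 1.* By Eqs. (2) and (3), $h$ has resolution $\delta=2\varepsilon/L<1$. If $0\le t\le1$ and $\|x-tu\|_\infty\le\delta$, then

$$\|A(tu)-B(h(x))\|_2\le U\delta+\varepsilon=C\varepsilon.$$

The Hausdorff bound follows from items 1–3. Items 1 and 2 also give $\|A(u)-B(r_u\pi(u))\|_2\le C\varepsilon$.

Since $\pi$ is injective, any $q$ source indices have $2q$ signed images, and these involve at least $q$ units. By Hall's theorem we can choose $u_j\in\{\pm e_j\}$ so that the $\pi(u_j)$ belong to distinct units. For matrices, this is Eq. (4). □

The idea behind Thm. 1 is visible when $k=1$, where sources and codes both form stars. The codes of three tips of $X$ span a tripod. Its center lies in the image of each of the three paths joining two of those tips, so its preimages are within $\delta$ of $0$. The center is therefore not the code of a tip. Hence it is a true branch point, and the only branch point is the origin.

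For general $k$, we replace paths by $k$-dimensional sheets and count how often their images cover each point. All homology has coefficients in $\mathbb F_2$.

Choose $R>\max_X\|h\|_\infty$, and let $Y$ be the set of $k$-sparse vectors in $[-R,R]^{\bar m}$. An *orthant* is a closed cube

$$\tau=\{t_1v_1+\dots+t_kv_k:\ 0\le t_i\le R\},$$

whose *generators* $v_i\in\Delta_{\bar m}$ belong to distinct units. The orthants are the $k$-cells of a cubical complex on $Y$, which has no cells of higher dimension. We give $X$ the analogous cell structure and put $F=h(\partial X)$.

**Definition 3.** *Fix an exchangeable $S$, and let $\Delta_S=\{\pm e_a:a\in S\}$. For each $a\in S$, choose $b(a)$ as in Def. 2. The **sheets** of $S$ are the cube $V=[-1,1]^S\subseteq X$ and, for $u=\pm e_a\in\Delta_S$, the sets*

$$D_u=\{x\in V:\langle x,u\rangle\ge0\}\ \cup\ \{x+te_{b(a)}:\ x\in V,\ x_a=0,\ 0\le t\le1\}.$$

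The sheet $D_u$ is a $k$-cube bent along $x_a=0$, and $\langle x,u\rangle\ge0$ throughout it. Each sheet $D$ has its boundary in $\partial X$, so the sum of its $k$-cells is a class $[D]\in H_k(X,\partial X)$. The bent parts cancel in pairs, giving

$$[V]=[D_u]+[D_{-u}].\tag{7}$$

**Lemma 1.** *For each sheet $D$ and orthant $\tau$, there is a function $c_D(\tau,\cdot):\tau\setminus F\to\mathbb F_2$ such that:*

- *(a) $c_D(\tau,\cdot)$ is locally constant;*
- *(b) $c_D(\tau,y)=1$ implies $y\in h(D)$;*
- *(c) $c_V=c_{D_u}+c_{D_{-u}}$ for all $u\in\Delta_S$;*
- *(d) if $0\notin F$, each $(k-1)$-cell containing $0$ is a face of an even number of orthants with $c_D(\tau,0)=1$.*

These functions are the local degrees of $h$ on $D$, constructed in Sec. 4. They single out the essential part of $h(D)$:

$$P(D)=\big(F\cap h(D)\big)\ \cup\ \{y\notin F:\ c_D(\tau,y)=1\text{ for some }\tau\ni y\}.$$

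By (a) and (b), $P(D)$ is a compact subset of $h(D)$. By (c) and the inclusion $V\subseteq D_u\cup D_{-u}$,

$$P(V)\subseteq P(D_u)\cup P(D_{-u}).\tag{8}$$

The set $P(V)$ inherits a covering property of the cube.

**Lemma 2.** *Let $C_u$, $u\in\Delta_S$, be closed subsets of $Y$ such that, for every $u$,*

$$h(\{x\in V:\langle x,u\rangle=1\})\subseteq C_u\setminus C_{-u}\quad\text{and}\quad P(V)\subseteq C_u\cup C_{-u}.$$

*Then some point of $P(V)$ lies in all the $C_u$.*

*Proof of Thm. 1.* Fix an exchangeable $S$. Since $h$ has resolution $\delta$, for $x\in X$ and $w\in\Delta_m$ we have

$$\langle x,w\rangle\le\delta\quad\text{if}\quad\begin{cases}w\notin\Delta_S\text{ and }h(x)\in h(V),\text{ or}\\ w\in\Delta_S\text{ and }h(x)\in h(D_{-w}).\end{cases}\tag{9}$$

*Step 1: the essential parts meet exactly at the origin.* The sets $C_u=P(D_u)$ satisfy the hypotheses of Lem. 2. Indeed, the face $\langle x,u\rangle=1$ of $V$ maps into $F\cap h(D_u)$, and its image misses $h(D_{-u})$ by Eq. (9). The second hypothesis is Eq. (8). Hence the compact set

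$$Q=P(V)\cap\bigcap_{w\in\Delta_S}P(D_w)$$

is nonempty. By Eq. (9), every source with code in $Q$ has $\|x\|_\infty\le\delta<1$. Thus $Q\cap F=\emptyset$.

Take $y\in Q$ of largest norm. For small $t>0$, the point $(1+t)y$ lies outside $F$ and in the same orthants as $y$. By Lem. 1(a), it belongs to $Q$. This forces $y=0$, so

$$Q=\{0\}\quad\text{and}\quad0\notin F.\tag{10}$$

*Step 2: omitting one sheet leaves more than the origin.* Fix $u\in\Delta_S$ and put

$$Q_u=P(V)\cap\bigcap_{w\in\Delta_S\setminus\{-u\}}P(D_w).$$

By Eq. (9),

$$h(x)\in Q_u\quad\Longrightarrow\quad\langle x,w\rangle\le\delta\ \text{ for all }w\in\Delta_m\setminus\{u\}.\tag{11}$$

We claim that $0$ is not isolated in $Q_u$. Otherwise, take a closed ball $G$ about $0$ in $Y$ that misses $F$ and meets $Q_u$ only at $0$. Replace $C_u$ by $P(D_u)\setminus\operatorname{int}G$, and $C_{-u}$ by $P(D_{-u})\cup G$. The hypotheses of Lem. 2 still hold. The common point it supplies lies in $Q_u\setminus\operatorname{int}G$, and also in $P(D_{-u})\cup G$. But $Q_u$ meets each of $P(D_{-u})$ and $G$ only at $0$, which lies in $\operatorname{int}G$. This contradiction proves the claim.

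*Step 3: $Q_u$ contains a segment of an axis.* By Step 2 and Lem. 1(a), there is a nonzero $y\in Q_u$ so close to $0$ that $c_D(\tau,y)=c_D(\tau,0)$ for all sheets $D$ and all $\tau\ni y$. Choose $v\in\Delta_{\bar m}$ with $\langle y,v\rangle>0$. Every orthant containing $y$ has $v$ as a generator. So each sheet $D$ in the definition of $Q_u$ has an orthant $\tau\supseteq[0,Rv]$ with $c_D(\tau,0)=1$.

As $t$ increases from $0$, the values $c_D(\tau,tv)$ stay equal to $1$ until $tv$ meets $F$. It must meet $F$, since otherwise Lem. 1(b) would make $Rv$ a code. Let $r_u>0$ be the first value of $t$ at which it does, and set $\pi(u)=v$. Since $Q_u$ is closed, $I_u\subseteq Q_u$.

*Step 4: conclusion.* Carry out this construction for every $u\in\Delta_m$, using an exchangeable set that contains its index. The points of $I_u$ are codes, and Eq. (11) gives item 2. The endpoint $r_u\pi(u)$ is the code of some $x\in\partial X$. By Eq. (11), this source has $\langle x,u\rangle=1$, which proves item 1.

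For item 3, fix $t\in[0,1]$. The compact sets $h(\{\langle x,u\rangle\le t\})$ and $h(\{\langle x,u\rangle\ge t\})$ cover $I_u$. The first contains $0$, because $0\in h(D_{-u})$. The second contains the other endpoint. Since $I_u$ is connected, some point of it lies in both. Any source with this code has $|\langle x,u\rangle-t|\le\delta$, and Eq. (11) bounds its other coordinates.

Finally, suppose $\pi(u)=\pi(u')$ with $u\ne u'$ and $r_u\le r_{u'}$. Then $r_u\pi(u)$ lies in $Q_{u'}$ and is the code of a source with $\langle x,u\rangle=1$. This contradicts Eq. (11) for $u'$. Hence $\pi$ is injective, and $\bar m\ge m$. □

*Proof of Thm. 2.* Now $\pi$ is a bijection and every $k$-set is exchangeable. Lem. 1(a,b) and compactness of $h(D)$ give the following fact.

(∗) If $c_D(\tau,0)=1$, $y\in\tau$, and $ty\notin F$ for $0\le t<1$, then $y\in h(D)$.

Suppose $c_D(\tau,0)=1$ and $\pi(u)$ is a generator of $\tau$. By Step 3, (∗) applies to $y=r_u\pi(u)$. By item 1 of Thm. 1, $D$ then contains a point with $\langle x,u\rangle\ge1-\delta>0$.

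Fix $S$, and let $\mathcal T$ be the set of orthants with $c_V(\tau,0)=1$. It is nonempty by Eq. (10). Take $\tau\in\mathcal T$. For each $a\in S$, Lem. 1(c) gives exactly one $u_a\in\{\pm e_a\}$ with $c_{D_{u_a}}(\tau,0)=1$. By the previous paragraph, each generator of $\tau$ is $\pi(u)$ for some $u\in\Delta_S$ that differs from every $-u_a$. So the $k$ generators of $\tau$ are exactly the $\pi(u_a)$.

By Lem. 1(d), the face of $\tau$ obtained by omitting $\pi(u_a)$ lies in a second member of $\mathcal T$. That member can only arise by replacing $u_a$ with $-u_a$. Hence all $2^k$ choices of signs occur in $\mathcal T$.

Since $S$ is arbitrary and $k\ge2$, $\pi$ sends any two directions with distinct indices to directions with distinct indices. Being a bijection, it must also send opposite pairs to opposite pairs. Thus $\pi$ is a signed permutation, and every orthant of $Y$ arises as above from some $S$ and some signs $u_a$.

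Let $x$ be unsaturated, and suppose $\langle h(x),\pi(u)\rangle\le0$. Choose an orthant containing $h(x)$ that does not have $\pi(u)$ as a generator, and take its associated $S$ and $u_a$. By (∗), $h(x)$ lies in $h(V)$ and in every $h(D_{u_a})$. Either $u\notin\Delta_S$, or $u=-u_a$ for some $a$. In both cases Eq. (9) gives $\langle x,u\rangle\le\delta$. This proves Eq. (5). □

## 3. Discussion

Garfinkle and Hillar sought to explain why different methods find the same sparse features. Thm. 1 gives an explanation that survives nonlinear mixing and arbitrary overcompleteness. Any two accurate solutions of Prob. 1, on supports with the exchange property, contain nearly the same feature curves for all $m$ sources. Extra units may encode conjunctions of sources, as in the example after Thm. 2, but they cannot displace the individual sources.

This has a concrete consequence for sparse autoencoders. Within the model, if a feature is missing, then the encoder is discontinuous, or uses too many active units, or reconstructs some signal poorly. Width alone cannot be the cause. For neural communication through a bottleneck, one of the motivations of (5, 6), the theorem allows the transmission to be any continuous injective map.

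The topological tools are classical. At $\delta=0$, our conclusions are close to the invariance of local homology (12). The difficulty is that for $\delta>0$ the map may collapse or split the local branching structure. Maps with small fibers and covering lemmas such as Lem. 2 come from dimension theory (13); see (14) for their role in data analysis. The test configuration for Thm. 3 is the one behind the van Kampen–Flores theorem (15). The plan of isolating a source by intersecting the images of supports comes from (5, 6). Our bent sheets and their essential parts keep those intersections nonempty under approximation.

Our theorems do not subsume the linear theory. The results of (6) need no continuous encoder, and those of (8) allow mean-square error. We require uniform accuracy, including on signals with some very weak sources. Hard top-$k$ encoders are generally discontinuous and are not covered. We also give no algorithm, and Cor. 3 needs exponentially many samples in $k$.

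Two questions remain open. One is to characterize the hypergraphs for which Thm. 1 holds. The other is to find classes of encoders for which polynomially many samples suffice.

## 4. Appendix

We prove the two lemmas, then Thm. 3, the remaining corollaries, and Prop. 1.

We use a standard description of local homology. Let $K$ be a finite polyhedral complex of dimension at most $k$. For a subcomplex $K'$, the group $H_k(K,K')$ is the group of relative cellular $k$-cycles, because there are no $(k+1)$-cells. For $y\in K$, let $K_y$ be the union of the closed cells that do not contain $y$. Radial projection from $y$, within the cells containing it, is a deformation retraction of $K\setminus\{y\}$ onto $K_y$. Hence

$$H_k(K,K\setminus\{y\})\cong H_k(K,K_y).\tag{12}$$

Each class in this group is therefore a unique sum of $k$-cells containing $y$, with boundary in $K_y$.

*Proof of Lem. 1.* For $y\notin F$, $h$ maps the pair $(X,\partial X)$ to $(Y,Y\setminus\{y\})$. Using Eq. (12), define the coefficients by

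$$h_*[D]=\sum_{\tau\ni y}c_D(\tau,y)\,\tau\quad\text{in }H_k(Y,Y\setminus\{y\}).\tag{13}$$

Part (c) follows from Eq. (7), and (d) is the cycle condition at $y=0$. If $y\notin h(D)$, the left side is represented by a chain in $Y\setminus\{y\}$ and so vanishes. This gives (b).

For (a), represent both sides of Eq. (13) by singular chains. They differ by a boundary plus a chain with compact support in $Y\setminus\{y\}$. That support, like $F$ and $Y_y$, misses every $y'$ close to $y$. So the same identity holds in $H_k(Y,Y\setminus\{y'\})$, where the orthants not containing $y'$ contribute zero. By uniqueness, $c_D(\tau,y')=c_D(\tau,y)$ for all $\tau\ni y'$. □

*Proof of Lem. 2.* Define $f:Y\to\mathbb R^S$ by

$$f_a(y)=\operatorname{dist}(y,C_{-e_a})-\operatorname{dist}(y,C_{e_a}),$$

and put $Z=f^{-1}(0)$. The function $f_a\circ h$ is positive on the face $x_a=1$ of $V$ and negative on the face $x_a=-1$. The straight-line homotopy therefore joins $f\circ h$ to the inclusion through maps $(V,\partial V)\to(\mathbb R^S,\mathbb R^S\setminus\{0\})$. Hence $(f\circ h)_*[V]\ne0$.

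The compact sets $Z$ and $h(\partial V)$ are disjoint. Triangulate $Y$ so finely that no simplex meets both, and let $Y'$ be the union of the closed simplices that miss $Z$. Then $f\circ h$ factors through the pair $(Y,Y')$, so $h_*[V]\ne0$ in $H_k(Y,Y')$. This class is a nonempty sum of $k$-simplices that meet $Z$.

Choose $y\in Z$ in one of these simplices. By Eq. (12), applied to the triangulation, $h_*[V]$ remains nonzero in $H_k(Y,Y\setminus\{y\})$. In particular, $y\in h(V)$. If $y\notin F$, some coefficient in Eq. (13) is nonzero. So $y\in P(V)$ whether or not $y\in F$.

For each $a$, the covering hypothesis now makes one of the two distances in $f_a(y)$ zero. Since $f_a(y)=0$, both are zero. □

For Thm. 3 we need the Borsuk–Ulam theorem in the following form (16, §4): if $W\subset\mathbb R^d$ is a bounded open symmetric neighborhood of $0$, then every continuous odd map $\partial W\to\mathbb R^{d-1}$ has a zero. We also use that any $q$ columns of a Vandermonde matrix with $q$ rows and distinct nodes are independent.

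*Proof of Thm. 3.* Let $\Pi=\{v\in\mathbb R^3:v_1+v_2+v_3=0\}$. For each of the given pairs $\{a,b\}$, put $(q_1,q_2,q_3)=(e_a,-e_a,e_b)$ and define

$$T_{ab}(v)=\sum_{l=1}^3\max\Big\{v_l-\max_{l'\ne l}v_{l'},\,0\Big\}\,q_l,\qquad v\in\Pi.$$

At most one term is nonzero. The vector $T_{ab}(v)$ records a strict maximum of $v$, and $T_{ab}(-v)$ records a strict minimum. For $v\ne0$, at least one of these exists, and they cannot occur at the same index.

Put $d=2k-j$ and identify $\mathbb R^d$ with $\mathbb R^J\times\Pi^{k-j}$. Define $\xi:\mathbb R^d\to\mathbb R^m$ by placing the first component on $J$ and applying the maps $T_{ab}$ to the others. Then $\xi$ is continuous and positively homogeneous, and $\xi(v)\ne\xi(-v)$ for $v\ne0$. In each coordinate, $\xi(v)_a\,\xi(-v)_a\le0$. Hence

$$\|\xi(v)\|_p\le\rho(v):=\|\xi(v)-\xi(-v)\|_p.\tag{14}$$

The set $\Omega=\{v:\rho(v)<1-\|x_0\|_\infty\}$ is bounded, open, and symmetric. For $v\in\Omega$, we have $x_0+\xi(v)\in X$. Put $y(v)=h(x_0+\xi(v))$ and

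$$\Gamma=\{v\in\Omega:\ y(v)=y(-v)\}.$$

By the resolution bound, $\Gamma$ lies in the compact set $\{\rho\le\delta\}\subset\Omega$. So $\Gamma$ is compact and symmetric, and it contains $0$. By Eq. (14), it suffices to find $v\in\Gamma$ with $\|y(v)\|_0\le j+2s$.

Suppose there is none. Then $\Gamma$ lies in the open set $O\subseteq\Omega$ on which the supports of $y(v)$ and $y(-v)$ share at least $j+2s+1$ indices. On $O$,

$$\|y(v)-y(-v)\|_0\le2(k+s)-(j+2s+1)=d-1.$$

Let $W$ be a symmetric open neighborhood of $\Gamma$ with closure in $O$, and let $\Phi$ be a $(d-1)\times\bar m$ Vandermonde matrix. On $\partial W$, the vector $y(v)-y(-v)$ is nonzero and $(d-1)$-sparse. So the odd map $v\mapsto\Phi(y(v)-y(-v))$ has no zero there, contradicting the Borsuk–Ulam theorem. □

*Proof of Cor. 2.* The map $h$ has resolution $\delta=2\varepsilon/\alpha<1/2$ in $\ell_2$. Apply Thm. 3 with $J=\{i\}$ and $x_0=e_i/2$. The resulting $x$ has $\|h(x)\|_0\le2s+1$ and $\|A_i/2-Bh(x)\|_2\le\beta\delta+\varepsilon$. Multiply by two. □

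*Proof of Cor. 3.* In each cube of $X$, take a grid of $\lceil U/\eta\rceil^k$ points such that every $x$ is within $\ell_\infty$ distance $\eta/U$ of some $x_i$. Then $\|A(x)-z_i\|_2\le2\eta$, and therefore

$$\|A(x)-B(\varphi(A(x)))\|_2\le2\eta+\eta+2\Lambda\eta=\varepsilon.$$

Now apply Cor. 1. □

*Proof of Prop. 1.* Let $X_1$ be the set of 1-sparse points of $X$. The cubes $[-1,1]^S$, $S\in E$, overlap only in $X_1$. Let $M$ be a $(k-1)\times m$ Vandermonde matrix. It is injective on $X_1$, since $k-1\ge2$.

For $S\in E$, the kernel of $M$ on $\mathbb R^S$ is spanned by a vector $w$ with no zero entries on $S$. Let $g_S(x)$ be the second largest of the numbers $x_a/w_a$, $a\in S$, counted with multiplicity. Since $g_S(x+tw)=g_S(x)+t$, the pair $(M,g_S)$ is injective on $\mathbb R^S$. Since $k\ge3$, $g_S$ vanishes on 1-sparse points.

Form a tree with a root, an edge from the root to a node $o_S$ for each $S\in E$, and a sufficiently long interval centered at each $o_S$. Fix $\gamma>0$ and put $\lambda(x)=\operatorname{dist}(x,X_1)/\gamma$. For $x\in[-1,1]^S$, define a point $\theta(x)$ of the tree as follows.

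- If $\lambda(x)\le1$, go the fraction $\lambda(x)$ of the way from the root to $o_S$.
- If $\lambda(x)\ge1$, take the point with coordinate $\min\{\lambda(x)-1,1\}\,g_S(x)$ on the interval at $o_S$.

The map $\theta$ is well defined and continuous. Suppose $(M,\theta)$ takes the same value at $x$ and $x'$. If $\theta(x)$ is the root, both points lie in $X_1$, so $x=x'$. Otherwise they lie in a common cube $[-1,1]^S$, and

$$|g_S(x)-g_S(x')|\le2\max\{|g_S(z)|:\ z\in[-1,1]^S,\ \operatorname{dist}(z,X_1)\le2\gamma\}.$$

The right side tends to $0$ with $\gamma$. By compactness and the injectivity of $(M,g_S)$, the map $(M,\theta)$ has resolution $\delta$ for small $\gamma$.

Finally, embed the tree by a map $\iota$ into the 1-skeleton of a standard simplex. The values of $\iota$ are nonnegative, 2-sparse, and sum to one. Add a constant vector to $Mx$ so that its entries $p_1,\dots,p_{k-1}$ are positive on $X$, and set

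$$h(x)=\big(p_1,\dots,p_{k-2},\ p_{k-1}\,\iota(\theta(x))\big).$$

This map has the same fibers as $(M,\theta)$, and each of its values has $k-1$ or $k$ nonzero entries. □
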